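# The Exact Worst-Case Exponent of Dykstra's Projection Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far from feasibility the iterate of Dykstra's method can be after $N$ cycles through $m\ge3$ closed convex sets, when only the initial distance $R$ to their intersection is known. The worst case is $R\,N^{-\alpha_m/2+o(1)}$, where $\alpha_m$ is the value of an explicit extremal problem over probability measures on the real line. We prove that
$$\big(1+\cot^2\tfrac\pi m\big)^{-1/2}<\alpha_m\le\big(1+\tfrac23\cot^2\tfrac\pi m\big)^{-1/2}.$$
A polynomial rate therefore holds for any number of sets, without any regularity assumption. However, the rate $N^{-1/2}$ found by performance estimation for two sets already fails for three, and the exponent is of order $1/m$. When the intersection contains a ball of small fixed radius, the exact exponent becomes $(1+\alpha_m)/2$. We obtain these results by identifying the limit of the performance estimation problem as $N\to\infty$.

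## 1. Introduction

Let $Q_1,\dots,Q_m$ be closed convex subsets of a Euclidean space with a common point, and consider the best approximation problem
$$\min\big\{\tfrac12\|x-x_0\|^2:\ x\in Q_1\cap\dots\cap Q_m\big\}.$$
The standard way to solve it with projections onto the individual sets is the following method [4].

> **Dykstra's method**
>
> Input: $x_0$ and $Q_1,\dots,Q_m$. Initialize $p_0^1=\dots=p_0^m=0$.
>
> For $k=1:N$, set $x_k^0=x_{k-1}$, compute for $j=1:m$
> $$x_k^j=\Pi_{Q_j}\big(x_k^{j-1}+p_{k-1}^j\big),\qquad p_k^j=p_{k-1}^j+x_k^{j-1}-x_k^j,$$
> and set $x_k=x_k^m$.

Taylor, Hendrickx and Glineur [13, §4.5] studied the distance from $x_N$ to the sets, given only a bound on the initial distance to the intersection. For two sets and $N\le100$, their semidefinite programs showed a decay of order $N^{-1/2}$. They also pointed out the difficulty of turning such programs into results valid for all $N$. In this work we solve the problem asymptotically for every $m\ge 3$, and find a different rate for the last iterate than the two-set case suggests.

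### 1.1. Notation

Unless stated otherwise, $m\ge3$. Complex Hilbert spaces are regarded as real ones, with $\langle\cdot,\cdot\rangle$ the real part of the Hermitian product. We set
$$\zeta=e^{2\pi i/m},\qquad \kappa=\cot(\pi/m),\qquad M=1+i\kappa .$$
Thus $|M|=1/\sin(\pi/m)$ and $\langle u,Mu\rangle=\|u\|^2$. With an exponent $\alpha\in(0,1)$ we always associate
$$b=\tfrac{1+\alpha}2,\qquad \beta=\tfrac{1-\alpha}2 .$$

For a finite positive measure $\nu$ on $\mathbb R$, we write $|\nu|$ for its mass, $\hat\nu(t)=\int e^{i\gamma t}\,d\nu(\gamma)$, and $\varphi_\nu(t)=\operatorname{Re}[M\hat\nu(t)]$. Sums are oriented like integrals, so that $\sum_{n=l+1}^k=-\sum_{n=k+1}^l$ when $l>k$. The positive constants $c,C$ may change from line to line. They never depend on $N$, the dimension or the sets.

### 1.2. The performance estimation problem

For $\rho\ge0$, let
$$W_m(N,\rho)=\sup\ \max_{1\le j\le m}\operatorname{dist}(x_N,Q_j).\tag{PEP}$$
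The supremum is over all dimensions and all instances for which $\bigcap_jQ_j$ contains a closed ball of radius $\rho$ whose center $x_*$ satisfies $\|x_0-x_*\|\le1$. An initial distance $R$ is handled by scaling. We write $W_m(N)=W_m(N,0)$, so the quantity computed in [13] is $W_2(N)$.

### 1.3. Prior work

Boyle and Dykstra [4] proved that the method converges. Gaffke and Mathar [7] interpreted it as block coordinate minimization on the dual problem. Rates are known under structural assumptions: see Deutsch and Hundal [5] for polyhedra, and Wang and Pong [14] for an approach through error bounds. When the dual variables stay bounded, the usual block coordinate argument (see, e.g., [2]) gives a dual gap $O(1/N)$, hence a primal error $O(N^{-1/2})$.

For general sets, Pinto [11] obtained uniform rates of metastability, which do not bound the error at a prescribed iteration. The method can also stall for arbitrarily long [1]. To our knowledge, for $m\ge3$ no rate for $W_m(N)$ was known, nor any lower bound excluding $N^{-1/2}$.

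Performance estimation is due to Drori and Teboulle [6], and we use the interpolation result for indicator functions from [13]. Our passage to frequencies is inspired by the multiplier approach of [15, 10] and its exactness in high dimension [9]. Those works exploit invariance under time shifts, whereas we exploit dilations of the time remaining before the last iteration. Working backward from the last iterate is also familiar for subgradient methods, where the loss is logarithmic [12, 8].

### 1.4. Paper organization and main contributions

Section 2 reduces the constraints of (PEP) to inequalities on a single complex sequence. Section 3 introduces their scale-invariant version, which defines $\alpha_m$, and proves the explicit bounds. Section 4 proves the main result, Theorem 4.1:
$$W_m(N)=N^{-\alpha_m/2+o(1)},\qquad W_m(N,\rho)=N^{-(1+\alpha_m)/2+o(1)}\quad\text{for small fixed }\rho>0.$$
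For three sets, $0.866<\alpha_3<0.905$. In general, guaranteeing that the last iterate is within $\varepsilon$ of every set takes $\varepsilon^{-\Theta(m)}$ cycles. The proof of a regularization lemma is given in Appendix A.

## 2. Performance estimation framework for Dykstra's method

### 2.1. Interpolation and dual decrease

We begin with the form taken here by [13, Theorem 3.6].

**Proposition 2.1.** *Let vectors $x_k^j,p_k^j$ satisfy the linear relations of Dykstra's method, that is, all its relations except the projections. They form a run of the method on some closed convex sets containing $x_*$ if and only if*
$$\langle p_l^j,x_l^j-x_k^j\rangle\ge0,\qquad \langle p_l^j,x_l^j-x_*\rangle\ge0\qquad(1\le j\le m,\ 1\le k,l\le N).\tag{2.1}$$
*In that case one may take $Q_j=\operatorname{conv}\{x_*,x_1^j,\dots,x_N^j\}$.*

*Proof.* The projection step reads $x_l^j=\Pi_{Q_j}(x_l^j+p_l^j)$. It holds exactly when $x_l^j\in Q_j$ and $p_l^j$ is normal to $Q_j$ at that point. ∎

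For the rest of this section, translate $x_*$ to the origin. Let $\sigma_j\ge0$ be the support function of $Q_j$, and define the dual objective and its decrease by
$$\Phi_k=\tfrac12\|x_k\|^2+\sum_j\sigma_j(p_k^j)\ge0,\qquad \delta_k=\Phi_{k-1}-\Phi_k .$$
Note that $\Phi_0=\frac12\|x_0\|^2\le\frac12$. For $k\ge1$ and $l\ge0$, normality gives
$$\sigma_j(p_l^j)-\sigma_j(p_k^j)\ge\langle x_k^j,p_l^j-p_k^j\rangle.\tag{2.2}$$
The following consequence is classical.

**Lemma 2.2.** *We have $\delta_k\ge\frac12\sum_j\|x_k^j-x_k^{j-1}\|^2$. Consequently,*
$$\operatorname{dist}(x_k,Q_j)^2\le\|x_k-x_k^j\|^2\le2m\delta_k .$$

*Proof.* For $l=k-1$, the right side of (2.2) equals $\frac12(\|x_k^j\|^2-\|x_k^{j-1}\|^2+\|x_k^j-x_k^{j-1}\|^2)$. Sum over $j$. The second claim follows by Cauchy–Schwarz. ∎

**Remark 2.3.** The *best* of the first $N$ iterates is thus within $\sqrt{m/N}$ of every set. For $m=2$ the last iterate is as good. Indeed, $p_{k+1}^1=(I-\Pi_{Q_1})(x_0-p_k^2)$ and $p_k^2=(I-\Pi_{Q_2})(x_0-p_k^1)$. These maps are nonexpansive, so the step lengths do not increase from the second projection on. Hence $W_2(N)\le(2N-1)^{-1/2}$.

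### 2.2. Reduction to one sequence

The points visited during a cycle form a polygon. The next lemma encodes this polygon as one complex vector.

**Lemma 2.4.** *For every run there are vectors $z_k$ in a complex Hilbert space such that $\|z_k\|^2\le m\delta_k$ and*
$$\sum_{n=l+1}^k\big(\langle z_k,Mz_n\rangle-\delta_n\big)\le m\delta_k\qquad\text{for all }k,l\ge1.\tag{2.3}$$

*Proof.* The edges of the closed polygon are $v_n^1=x_n^1-x_n^m$ and $v_n^j=x_n^j-x_n^{j-1}$ for $j\ge2$. Put $J(k,n)=\sum_j\langle x_k^j,v_n^j\rangle$. The recursion gives
$$p_l^j-p_k^j=\sum_{n=l+1}^kv_n^j+\mathbf 1_{j=1}(x_k-x_l).$$
Summing (2.2) over $j$ and using Lemma 2.2, we obtain
$$\Phi_l-\Phi_k\ge\sum_{n=l+1}^kJ(k,n)+\tfrac12\|x_l-x_k^1\|^2-\tfrac12\|x_k-x_k^1\|^2\ge\sum_{n=l+1}^kJ(k,n)-m\delta_k .$$

It remains to represent $J$. For $1\le a\le m-1$, define in the complexified space
$$y_k^a=\sqrt{2/m}\,\sin(\pi a/m)\sum_j\zeta^{-aj}x_k^j .$$
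Since $1-\zeta^{-a}=2\sin^2(\pi a/m)\,(1+i\cot(\pi a/m))$, Parseval's identity yields
$$J(k,n)=\sum_a\big\langle y_k^a,(1+i\cot(\pi a/m))\,y_n^a\big\rangle .$$
Write $1+i\cot(\pi a/m)=\theta_aM+(1-\theta_a)\overline M$ with $\theta_a\in[0,1]$, and set $z_k=\big(\sqrt{\theta_a}\,y_k^a,\ \sqrt{1-\theta_a}\,\overline{y_k^a}\big)_a$. Then $J(k,n)=\langle z_k,Mz_n\rangle$. Finally, the edges sum to zero, so
$$\|z_k\|^2=J(k,k)=\tfrac12\sum_j\|v_k^j\|^2\le\tfrac m2\sum_{j\ge2}\|v_k^j\|^2\le m\delta_k.\qquad∎$$

## 3. The limiting performance estimation problem

### 3.1. Admissible exponents

Think of the remaining time $\tau=N-k$ as a continuous variable. A natural self-similar candidate for $z$ is a superposition of the spirals $\tau^{-\beta+i\gamma}$, with $\delta=\|z\|^2$. Inserting it in the left side of (2.3) leads to the expression
$$G_\alpha[\nu](y)=\int_0^y\big(|\nu|\,e^{\alpha t}-e^{bt}\varphi_\nu(t)\big)\,dt ,$$
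where $\nu$ is the distribution of the frequency $\gamma$.

**Definition 3.1.** An exponent $\alpha\in(0,1)$ is *admissible* if some probability measure $\nu$ satisfies $G_\alpha[\nu](y)\ge0$ for all $y\in\mathbb R$. We denote by $\alpha_m$ the infimum of the admissible exponents.

For a probability measure, integration gives
$$G_\alpha[\nu](y)=\frac{e^{\alpha y}-1}{\alpha}+H(0)-e^{by}H(y),\qquad H(y)=\int\operatorname{Re}\frac{Me^{i\gamma y}}{b+i\gamma}\,d\nu(\gamma).\tag{3.1}$$

**Lemma 3.2.** *Let $a_n\to\alpha\in(0,1)$, and let $\nu_n$ be positive measures with bounded masses. Suppose that for every $y$,*
$$\liminf_n\int_0^y\big(e^{a_nt}-e^{(1+a_n)t/2}\varphi_{\nu_n}(t)\big)\,dt\ge0 .$$
*Then $\alpha$ is admissible.*

*Proof.* Pass to a vaguely convergent subsequence, with limit $\nu$. The function $\gamma\mapsto\int_0^ye^{bt}\operatorname{Re}(Me^{i\gamma t})\,dt$ is continuous and vanishes at infinity. It also depends continuously on $b$ in the uniform norm. Hence $\int_0^y(e^{\alpha t}-e^{bt}\varphi_\nu(t))\,dt\ge0$ for all $y$. This integral is minimal at $y=0$, so its derivative $1-|\nu|$ at that point is zero. ∎

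### 3.2. Explicit bounds

**Theorem 3.3.** *We have $\sin(\pi/m)<\alpha_m\le(1+\frac23\kappa^2)^{-1/2}$.*

*Proof.* We first exhibit an admissible exponent. Let $\alpha=(1+\frac23\kappa^2)^{-1/2}$ and $w=\alpha\kappa/3$. Direct computation gives
$$\tfrac32w^2=b\beta,\qquad b+\kappa w=b/\alpha,\qquad \kappa w/2=b\beta/\alpha,\qquad 3w-2\kappa b=-\kappa .$$
Let $\mu$ be the probability measure on $(0,\infty)$ with density proportional to $\gamma e^{-2\gamma/w}$. Its second moment is $\frac32w^2$. Since $b^2+b\beta=b$, the measure $\nu=b^{-1}(b^2+\gamma^2)\mu$ has mass one.

With $x=wy/2$ we have $\hat\mu(y)=(1-ix)^{-2}$, and therefore
$$bH(y)=\operatorname{Re}\big[M(b\hat\mu(y)-\hat\mu'(y))\big]=\frac{b/\alpha-\kappa x-3\kappa wx^2-(2\kappa b+w)x^3-bx^4}{(1+x^2)^3}.$$
For $x\ge0$, the numerator is at most $b/\alpha-\kappa x$. For $x<0$, it is at most $(b/\alpha-\kappa x)(1+x^2)^3$, because $2\kappa b+w\le3\kappa$. Moreover,
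$$b/\alpha-\kappa x=(b/\alpha)(1-\beta y)\le(b/\alpha)e^{-\beta y}.$$
In both cases $H(y)\le e^{-\beta y}/\alpha$. As $H(0)=1/\alpha$ and $b-\beta=\alpha$, formula (3.1) gives $G_\alpha[\nu]\ge0$.

Conversely, let $\alpha$ be admissible. Letting $y\to-\infty$ in (3.1) gives $H(0)\ge1/\alpha$. The points $1/(b+i\gamma)$ lie on the circle with center and radius $1/(2b)$, so
$$\max_\gamma\ \operatorname{Re}\frac M{b+i\gamma}=\frac{1+|M|}{1+\alpha},\tag{3.2}$$
with a unique maximizer $\gamma_0>0$. It follows that $\alpha\ge1/|M|=\sin(\pi/m)$.

Equality would force $\nu$ to be the point mass at $\gamma_0$. At $y=2\pi/\gamma_0$, we would then have $G_\alpha[\nu](y)=(e^{\alpha y}-e^{by})/\alpha<0$. Since $\alpha_m$ is admissible by Lemma 3.2, the lower bound is strict. ∎

### 3.3. Strictly feasible solutions

To construct actual sets, we need a regular measure that satisfies the constraints with some slack. The proof of the following lemma is in Appendix A.

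**Lemma 3.4.** *For every $\alpha\in(\alpha_m,1)$ there is a probability measure $\nu$, with finite second moment and compactly supported $\hat\nu$, such that*
$$G_\alpha[\nu](y)\ge c\,\omega(y)\quad\text{for all }y,\qquad\text{where }\ \omega(y)=\min(y^2,1)\max(1,e^{\alpha y}).$$

## 4. Algorithm analysis

**Theorem 4.1.** *For every $m\ge3$ and every fixed $0<\rho\le1/(9\sqrt m)$,*
$$\lim_{N\to\infty}\frac{\log W_m(N)}{\log N}=-\frac{\alpha_m}2,\qquad \lim_{N\to\infty}\frac{\log W_m(N,\rho)}{\log N}=-\frac{1+\alpha_m}2 .$$

We first construct slow instances, and then prove the matching guarantee.

### 4.1. Worst-case instances

**Proposition 4.2.** *Let $\alpha\in(\alpha_m,1)$. For all large $N$,*
$$W_m(N)\ge cN^{-\alpha/2}\qquad\text{and}\qquad W_m\big(N,1/(9\sqrt m)\big)\ge cN^{-(1+\alpha)/2}.$$
*The first bound is attained with polytopes in dimension at most $2N+m$.*

*Proof.* We let each cycle trace a regular polygon that grows as the last iteration approaches. We then add one coordinate per set to enforce (2.1).

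*Step 1: the polygons.* Take $\nu$ from Lemma 3.4, with $\hat\nu$ supported in $[-L,L]$. Let $g(\tau)\in L^2(\nu;\mathbb C)$ be the function $\gamma\mapsto\tau^{-\beta+i\gamma}$. Then
$$\|g(\tau)\|=\tau^{-\beta},\qquad \|g'(\tau)\|\le C\tau^{-\beta-1},\qquad \langle g(\tau),Mg(r)\rangle=(\tau r)^{-\beta}\varphi_\nu(\log(r/\tau)).\tag{4.1}$$
In particular, $Mg(r)$ is orthogonal to $g(\tau)$ and to $g'(\tau)$ when $r>e^L\tau$.

Let $\tau_*\ge1$ be a number to be fixed in Step 2; until then, constants do not depend on it. Put $\tau_k=\tau_*+N-k$, $T=\tau_1$ and $\lambda=2\sin^2(\pi/m)$, so that $1-\zeta^{-1}=\lambda M$. Set $x_0=0$ and, for $k\ge1$,
$$x_k^j=\zeta^jg(\tau_k),\qquad p_k^j=-\zeta^j\lambda M\sum_{n=1}^kg(\tau_n)-\mathbf 1_{j=1}\,g(\tau_k).$$
These vectors satisfy the linear relations of the method. They lie in a space of real dimension at most $2N$.

Fix $j$ and put $P(\tau_k)=\zeta^{-j}p_k^j$. Then $P(\tau_{k-1})-P(\tau_k)=\lambda Mg(\tau_k)+O(\tau_k^{-\beta-1})$. Hence $P$ extends to a continuous, piecewise $C^1$ curve on $[\tau_*,T]$ with
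$$P'=\lambda Mg+\xi,\qquad \|\xi(\tau)\|\le C\tau^{-\beta-1},$$
where $\xi$ is constant between consecutive nodes. Since $\|P(T)\|\le CT^{-\beta}$, we have $P(\tau)=-\lambda\int_\tau^TMg(r)\,dr+O(\tau^{-\beta})$. The orthogonality noted above then gives
$$\|P(\tau)\|\le CT^b,\qquad|\langle P(\tau),g(\tau)\rangle|\le C\tau^\alpha,\qquad|\langle P(\tau),g'(\tau)\rangle|\le C\tau^{\alpha-1}.\tag{4.2}$$

*Step 2: the inequalities hold up to a potential.* Let $\psi_j(\tau)=\int_{\tau_*}^\tau\langle P,g'\rangle$. For $\tau,s\in[\tau_*,T]$, write
$$y=\log(s/\tau),\qquad \Omega=\tau^\alpha\omega(y)=\max(\tau,s)^\alpha\min(y^2,1).$$
Integrating the derivative of $r\mapsto\langle P(r),g(r)-g(\tau)\rangle$ and using (4.1), we obtain
$$\langle P(s),g(s)-g(\tau)\rangle=\psi_j(s)-\psi_j(\tau)+\lambda\tau^\alpha G_\alpha[\nu](y)+\int_\tau^s\langle\xi(r),g(r)-g(\tau)\rangle\,dr .$$
The integrals of $\|\xi\|$ and of $\|g'\|$ between $\tau$ and $s$ are both at most $C\min(\tau,s)^{-\beta}\min(|y|,1)$. As $2\beta=1-\alpha$, the last term is at most $C\Omega/\tau_*$ in absolute value. By Lemma 3.4, we can fix $\tau_*$, independently of $N$, so that
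$$\langle P(s),g(s)-g(\tau)\rangle\ge\psi_j(s)-\psi_j(\tau)+c\,\Omega .\tag{4.3}$$
From (4.2) we also have
$$|\psi_j|\le CT^\alpha,\qquad(\psi_j(s)-\psi_j(\tau))^2\le C(s^\alpha-\tau^\alpha)^2\le CT^\alpha\Omega .\tag{4.4}$$

*Step 3: cancelling the potential.* Let $\Lambda>0$ satisfy $\Lambda^2\ge C_1T^\alpha$, with $C_1$ large. Set $\eta_0^j=0$ and, for $k\ge1$,
$$\eta_k^j=\big(\Lambda^2+2\psi_j(\tau_k)\big)^{1/2}\in[\Lambda/2,2\Lambda].$$
Append $m$ coordinates, with unit vectors $e_1,\dots,e_m$, and define $\tilde x_0=0$,
$$\tilde p_k^j=(p_k^j,\ \eta_k^je_j),\qquad\tilde x_k^j=\Big(x_k^j,\ -\sum_{a\le j}\eta_k^ae_a-\sum_{a>j}\eta_{k-1}^ae_a\Big),\qquad\tilde x_*=\Big(0,\ -3\Lambda\sum_ae_a\Big).$$
The linear relations still hold. The new coordinates contribute to $\langle\tilde p_l^j,\tilde x_l^j-\tilde x_k^j\rangle$ the amount
$$\eta_l^j(\eta_k^j-\eta_l^j)=\psi_j(\tau_k)-\psi_j(\tau_l)-\tfrac12(\eta_k^j-\eta_l^j)^2 .$$
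Also, $|\eta_k^j-\eta_l^j|\le2|\psi_j(\tau_k)-\psi_j(\tau_l)|/\Lambda$. Apply (4.2)–(4.4) with $s=\tau_l$ and $\tau=\tau_k$. For $C_1$ large enough,
$$\langle\tilde p_l^j,\tilde x_l^j-\tilde x_k^j\rangle\ge(c-CT^\alpha\Lambda^{-2})\,\Omega\ge0,$$
$$\langle\tilde p_l^j,\tilde x_l^j-\tilde x_*\rangle\ge\eta_l^j(3\Lambda-\eta_l^j)-CT^\alpha\ge\Lambda^2.\tag{4.5}$$
By Proposition 2.1, this is a run of Dykstra's method on the polytopes $Q_j=\operatorname{conv}\{\tilde x_*,\tilde x_1^j,\dots,\tilde x_N^j\}$. Its initial distance to $\tilde x_*$ is $3\sqrt m\,\Lambda$.

*Step 4: the final error.* Let $u=g(\tau_*)/\|g(\tau_*)\|$, and define $d>0$ by
$$\tau_*^{-\beta}-d=\max\big\{\cos(2\pi/m)\,\tau_*^{-\beta},\ (\tau_*+1)^{-\beta}\big\}.$$
The linear form $\langle(u,0),\cdot\rangle$ equals $\tau_*^{-\beta}$ at $\tilde x_N$. It is at most $\tau_*^{-\beta}-d$ at every vertex of $Q_1$. Hence $\operatorname{dist}(\tilde x_N,Q_1)\ge d$, and $d$ does not depend on $N$. Taking $\Lambda^2=C_1T^\alpha$ and rescaling proves the first bound.

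For the second bound, take $\Lambda=C_2T^b$ with $C_2$ large, so that $\|\tilde p_l^j\|\le3\Lambda$ by (4.2). Enlarge each $Q_j$ to its convex hull with the ball of radius $\Lambda/3$ around $\tilde x_*$. By (4.5), the run is unchanged.

Now use the form $\langle(u,e_1),\cdot\rangle$. It is at most $-\frac52\Lambda$ on the ball and at least $-2\Lambda$ at $\tilde x_N$. Its value at $\tilde x_N$ exceeds its value at each $\tilde x_k^1$ by at least $d-CT^\alpha/\Lambda=d-o(1)$. Thus $\operatorname{dist}(\tilde x_N,Q_1)\ge d/2$ for large $N$. Dividing all lengths by $3\sqrt m\,\Lambda$ concludes the proof. ∎

### 4.2. Worst-case guarantee

**Proposition 4.3.** *For every $0<a<\alpha_m$ there is $C$ such that every run satisfies*
$$\delta_N\le CK^{-a}(\Phi_{N-K}-\Phi_N)\qquad(1\le K\le N).$$

*Proof.* We show that a sequence of counterexamples would produce an admissible exponent smaller than $\alpha_m$.

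*Step 1: backward time.* For $\tau\in[0,K)$, put
$$Z(\tau)=z_{N-\lfloor\tau\rfloor},\qquad D(\tau)=\delta_{N-\lfloor\tau\rfloor},\qquad E(\tau)=\int_0^\tau D .$$
Thus $E(1)=\delta_N$ and $E(K)=\Phi_{N-K}-\Phi_N$. Apply Lemma 2.4, and use $\|Z\|^2\le mD$ to handle noninteger endpoints. For all $\tau,s\in[0,K)$ we get
$$\int_\tau^s\big(\langle Z(\tau),MZ(r)\rangle-D(r)\big)\,dr\le C\big(D(\tau)+D(s)\big).\tag{4.6}$$
Next take $k=N-n$ and $l=N$ in (2.3). By Cauchy–Schwarz, $E(n)\le C\sqrt{nD(n)E(n)}+mD(n)$, so $E(n)\le CnD(n)$ for $1\le n<K$. Hence there is $c_0>0$, depending only on $m$, such that
$$\tau D(\tau)\ge c_0E(\tau)\qquad(1\le\tau<K).\tag{4.7}$$

*Step 2: selecting a time scale.* Suppose the proposition fails. Since $E(1)\le E(K)$, there is then a sequence of runs with $K\to\infty$, $E(1)>0$ and $E(K)\le K^aE(1)$. Put $Y=\log K$ and $\ell(y)=\log(E(e^y)/E(1))$. On $[0,Y]$ we have $0\le\ell\le aY$, and $\ell'\ge c_0$ by (4.7).

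Fix $a'\in(a,\alpha_m)$, let $\theta(y)=a'\sqrt{y^2+Y}$, and let $y_0$ maximize $\ell-\theta$ on $[0,Y]$. Comparison with $y=0$ gives $a'y_0\le aY+a'\sqrt Y$, so $Y-y_0\to\infty$. The right derivative at $y_0$ gives $c_0\le\theta'(y_0)\le a'y_0/\sqrt Y$, so $y_0\to\infty$.

Along a subsequence, $\theta'(y_0)\to\alpha\in[c_0,a']$. Write $\tau_0=e^{y_0}$. Since $0\le\theta''\le Y^{-1/2}$, maximality implies
$$E(\tau_0e^t)\le e^{\alpha t+o(1)}E(\tau_0)\qquad\text{for each fixed }t.\tag{4.8}$$

*Step 3: rescaling.* With $\tau=\tau_0e^t$, define
$$w(t)=e^{-\alpha t}\,\frac{\tau D(\tau)}{E(\tau_0)},\qquad u(t)=\Big(\frac{e^{-\alpha t}\tau}{E(\tau_0)}\Big)^{1/2}Z(\tau).$$
Then $\|u\|^2\le mw$, and (4.6) with $s=\tau e^y$ becomes
$$\int_0^y\Big(e^{bv}\langle u(t),Mu(t+v)\rangle-e^{\alpha v}w(t+v)\Big)dv\le\frac{C_y}{\tau_0e^t}\big(w(t)+w(t+y)\big).\tag{4.9}$$
By (4.8), $\limsup\int_t^{t+1}w\le3$ for each $t$. By (4.7), $\int_{-1}^0w\ge1-e^{-c_0}$. Along a further subsequence, the limits $S(L)=\lim\int_{-L}^Lw$ therefore exist for all integers $L\ge1$, and $1-e^{-c_0}\le S(L)\le6L$. Whether the nondecreasing function $S$ is bounded or not,
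$$\epsilon_L:=\frac{S(2L)}{L\,S(L/2)}\longrightarrow0\qquad(L\to\infty,\ L\text{ even}).$$

*Step 4: passing to frequencies.* For each even $L$, select a run far enough along the sequence that three conditions hold: $\tau_0e^{-2L}\ge L$; $\tau_0e^{2L}<K$; and the integrals defining $S(2L)$ and $S(L/2)$ are within a factor two of their limits. Let
$$\chi(t)=(1-|t|/L)_+,\qquad f=\chi u,\qquad A=\int\chi^2w\ge S(L/2)/8 .$$

Suppose $L\ge2|y|$. Multiply (4.9) by $\chi(t)^2$ and integrate in $t$. Replace $\chi(t)^2$ by $\chi(t)\chi(t+v)$ in the first term and by $\chi(t+v)^2$ in the second. Each weight changes by at most $2|y|/L$, and only where both $t$ and $t+v$ lie in $[-2L,2L]$. We obtain
$$\int_0^y\Big(e^{bv}\,\frac1A\int\langle f(t),Mf(t+v)\rangle\,dt-e^{\alpha v}\Big)dv\le C_y\,\epsilon_L .$$
By Plancherel's theorem, the normalized inner integral is $\varphi_{\nu_L}(v)$, where
$$d\nu_L(\gamma)=\frac1{2\pi A}\Big\|\int e^{-i\gamma t}f(t)\,dt\Big\|^2d\gamma,\qquad|\nu_L|\le m .$$
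Lemma 3.2 shows that $\alpha$ is admissible. This contradicts $\alpha\le a'<\alpha_m$. ∎

### 4.3. Proof of Theorem 4.1 and consequences

*Proof of Theorem 4.1.* The lower bounds follow from Proposition 4.2 by letting $\alpha\downarrow\alpha_m$, since $W_m(N,\rho)$ is nonincreasing in $\rho$. Lemma 2.2 and Proposition 4.3 with $K=N$ give $W_m(N)\le CN^{-a/2}$ for every $a\in(0,\alpha_m)$.

Now let $\rho>0$. Then $\sigma_j(p)\ge\rho\|p\|$, so $\sum_j\|p_k^j\|\le1/(2\rho)$ for all $k$. Put $\Delta_k=\Phi_k-\Phi_N$. From (2.2), the convexity of $\frac12\|\cdot\|^2$ and the identity $x_k=x_0-\sum_jp_k^j$, we get
$$\Delta_k\le\sum_j\langle x_k^j-x_k,\ p_k^j-p_N^j\rangle\le\sqrt{2m\delta_k}/\rho .$$
Thus $\Delta_{k-1}-\Delta_k\ge\frac{\rho^2}{2m}\Delta_k^2$, with $\Delta_0\le\frac12$. As long as $\Delta_k>0$, its inverse grows by at least a positive constant per cycle, so $\Delta_k\le C/k$. Proposition 4.3 with $K=\lceil N/2\rceil$ gives $\delta_N\le CN^{-1-a}$, and Lemma 2.2 concludes. ∎

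**Corollary 4.4.** *Let $m\ge3$.*

1. *The number of cycles needed to guarantee $\max_j\operatorname{dist}(x_N,Q_j)\le\varepsilon\|x_0-x_*\|$ is $\varepsilon^{-2/\alpha_m+o(1)}$ as $\varepsilon\to0$, and $0.51\,m<2/\alpha_m<0.77\,m$.*
2. *There is a single feasible instance in a separable Hilbert space for which*
$$\limsup_{N\to\infty}\frac{\log\max_j\operatorname{dist}(x_N,Q_j)}{\log N}=-\frac{\alpha_m}2 .$$

*Proof.* The first claim follows from Theorems 3.3 and 4.1.

For the second, choose for each $n\ge1$ an instance with $x_*=0$ whose error at $N=2^n$ is at least $W_m(N)/2$, and scale it by $1/n$. The method acts separately on each term of the Hilbert direct sum of these instances. Its error at $N=2^n$ is therefore at least $W_m(N)/(2n)$. The matching upper bound holds because its proof does not use finite dimension. ∎

## 5. Conclusion

We determined the worst-case exponent of the infeasibility of Dykstra's method for every $m\ge3$, both for general sets and under a quantitative Slater condition. With three or more sets, the polygon traced during a cycle can rotate and grow. As a result, the last iterate may need $\varepsilon^{-\Theta(m)}$ cycles to be $\varepsilon$-feasible. By Lemma 2.2, returning instead the end of the cycle with the smallest sum of squared steps needs only $O(m/\varepsilon^2)$ cycles.

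Three questions remain open. We have a variational formula for $\alpha_m$ and explicit bounds within a factor $\sqrt{3/2}$, but no closed form. We do not know whether the factor $N^{o(1)}$ can be removed. Finally, the dimension of our instances grows with $N$, and the exponent in a fixed dimension may be different.

## Appendix A. Proof of Lemma 3.4

Write $G=G_\alpha$, $\omega_0(y)=\min(y^2,1)$ and $q=2/m\in(0,1)$. Since $G$ is linear in $\nu$, we may normalize the mass at the end. We first create slack in the constraints, and then damp the high frequencies.

**Step 1: truncating the Fourier transform.** Fix a smooth, even, positive definite function $\chi$, supported in $[-1,1]$ and nonincreasing on $[0,1]$, with $\chi(0)=1$. A normalized self-convolution of an even unimodal bump will do. Let $\chi_L=\chi(\cdot/L)$, and let $\nu^L$ be the measure with transform $\chi_L\hat\nu$. It has a finite second moment whenever $\nu$ does. We have
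$$G[\nu^L](y)=\int_0^LG[\nu]\big(\operatorname{sgn}(y)\min(|y|,u)\big)\,(-\chi_L'(u))\,du+|\nu|\int_0^y(1-\chi_L(t))\,e^{\alpha t}\,dt .$$
The last term is at least $-C|\nu|L^{-2}\omega_0(y)$ for $y\le0$. It is nonnegative for $y\ge0$, and of order $e^{\alpha y}$ for $y\ge L+1$.

If $G[\nu]\ge c\omega_0$ on $[-L,0]$, the first term is at least $\chi_L(1)\,c\,\omega_0(y)$ for all $y\le0$. The same holds on the positive side. Hence, once $L$ exceeds a threshold depending only on $\alpha$ and a lower bound for $c/|\nu|$, we have:

> **(T)** On either side of the origin, if $G[\nu]\ge c\omega_0$ for $|y|\le L$, then $G[\nu^L]\ge c'\omega$ on that whole side, for some $c'>0$.

**Step 2: creating slack.** Take an admissible $a<\alpha$, with measure $\nu_0$. Define $\nu_1$ by $\hat\nu_1(t)=e^{-(\alpha-a)|t|/2}\hat\nu_0(t)$. Then
$$G[\nu_1](y)=G_a[\nu_0](y)+\int_0^y(e^{\alpha t}-e^{at})\,dt\ge c\,\omega(y)\qquad(y\ge0),$$
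and, integrating by parts,
$$G[\nu_1](y)=\int_0^ye^{(\alpha-a)t}\,dG_a[\nu_0](t)\ge0\qquad(y\le0).$$

To gain slack for $y\le0$, let $\mu$ be the point mass at the maximizer $\gamma_0$ in (3.2). Since $\alpha>\sin(\pi/m)$, its function $H$ satisfies $A:=H(0)>1/\alpha$. In particular $bA>1$. Using $H'(0)=1-bA$, we get for $u\ge0$
$$H(-u)=A\cos\gamma_0u+(bA-1)\frac{\sin\gamma_0u}{\gamma_0}\le A+(bA-1)u .$$
By (3.1),
$$G[\mu](-u)\ge\big(A-\tfrac1\alpha\big)\big(1-e^{-bu}(1+bu)\big)+\tfrac1\alpha e^{-bu}\big(e^{\beta u}-1-\beta u\big)\ge c\,\omega_0(u).$$
By (T), $G[\mu^L]\ge c\omega$ for $y\le0$ when $L$ is large. For $y\ge0$ we have $G[\mu^L]\ge-C\omega$, because the transform of $\mu^L$ is smooth and compactly supported. For small $\epsilon>0$, the measure $\nu_2=\nu_1+\epsilon\mu^L$ therefore satisfies
$$G[\nu_2]\ge c_2\,\omega\quad\text{on }\mathbb R,\qquad\text{for some }c_2>0 .$$

**Step 3: the tails of $\nu_2$.** We claim that $\nu=\nu_2$ satisfies, for some $A_0\in[0,\infty)$,
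$$x^q\,\nu((x,\infty))\to A_0,\qquad x^q\,\nu((-\infty,-x))\to0\qquad(x\to\infty).\tag{A.1}$$
By rescaling, any finite measure with these tails satisfies
$$t^{-q}\int f(t\gamma)\,d\nu(\gamma)\longrightarrow A_0\int_0^\infty f(\gamma)\,q\gamma^{-1-q}\,d\gamma\qquad(t\downarrow0)\tag{A.2}$$
for continuous $f$ with $|f(\gamma)|\le C\min(|\gamma|,1)$. The convergence is uniform over equicontinuous families obeying this bound.

For $u\ge1$, integration by parts gives $\int_{-\infty}^0e^{(u-b)y}\,dG[\nu](y)\le0$. Explicitly,
$$\int\frac{u+\kappa\gamma}{u^2+\gamma^2}\,d\nu\ge\frac{|\nu|}{u-\beta}>\frac{|\nu|}u .$$
With $t=1/u$ and $f_0(\gamma)=(\kappa\gamma-\gamma^2)/(1+\gamma^2)$, this reads $\int f_0(t\gamma)\,d\nu>0$. Since $f_0\le0$ on $(-\infty,0]$ and $f_0\le-\frac12$ on $(-\infty,-1]$,
$$\int_{\gamma>0}f_0(t\gamma)\,d\nu>\tfrac12\,\nu((-\infty,-1/t))\qquad(0<t\le1).\tag{A.3}$$

Let $F(z)=\int_{\gamma>0}\frac{\gamma z}{1+\gamma z}\,d\nu$. This function is analytic off $(-\infty,0]$, and has positive real part when $\operatorname{Re}z\ge0$ and $z\ne0$. The left side of (A.3) equals $\kappa\operatorname{Im}F(it)-\operatorname{Re}F(it)$, so $\arg F(it)\ge\pi/m=q\pi/2$.

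Consider the bounded harmonic function $v(z)=\arg F(z)-q\arg z$ on the quarter disc $\{|z|<1,\ \operatorname{Re}z>0,\ \operatorname{Im}z>0\}$. It vanishes on the real side and is nonnegative on the imaginary side. On the arc it is at least $-C\operatorname{Im}z$, since it is smooth there and vanishes at $z=1$. The maximum principle for bounded harmonic functions gives $v\ge-C\operatorname{Im}z$ throughout. By the Cauchy–Riemann equations,
$$\frac d{dx}\log\big(x^{-q}F(x)\big)\ge-C\qquad(0<x<1).$$
Thus $x^{-q}F(x)$ has a finite nonnegative limit as $x\downarrow0$.

We now use Karamata's Tauberian theorem for Stieltjes transforms [3, Theorem 1.7.4]. It states that if $U$ is nondecreasing and $u^q\int_0^\infty(u+\gamma)^{-1}dU(\gamma)$ has a finite limit as $u\to\infty$, then $x^{q-1}U(x)$ has a finite limit as $x\to\infty$. Apply it to $dU=\gamma\,d\nu$, whose Stieltjes transform is $F(1/u)$. Integrating by parts in $\nu((x,\infty))=\int_x^\infty\gamma^{-1}dU$ gives the first half of (A.1).

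For the second half, note that
$$\int_0^\infty f_0(\gamma)\,\gamma^{-1-q}\,d\gamma=\frac{\pi\kappa}{2\cos(\pi/m)}-\frac{\pi}{2\sin(\pi/m)}=0 .$$
By (A.2), applied to the restriction of $\nu$ to $(0,\infty)$, the left side of (A.3) is $o(t^q)$. This proves the claim.

**Step 4: making the tail constant positive.** Fix $L$ above the threshold in (T) for the constant $c_2/4$ and masses at most $|\nu_2|+1$. Let $\nu_*$ have density $q\gamma^{-1-q}$ on $(1,\infty)$. Recall that
$$\int_0^\infty(1-e^{-z\gamma})\,q\gamma^{-1-q}\,d\gamma=\Gamma(1-q)\,z^q\qquad(\operatorname{Re}z\ge0).\tag{A.4}$$
Hence $1-\varphi_{\nu_*}(t)=\Gamma(1-q)\operatorname{Re}[M(-it)^q]+O(|t|)$. Since $\arg M=(1-q)\pi/2$, the leading term vanishes for $t<0$ and is positive for $t>0$. It follows that $G[\nu_*]\ge-C\omega_0$ on $[-L,L]$.

For small $\epsilon\in(0,1)$, the measure $\nu_3=\nu_2+\epsilon\nu_*$ thus satisfies $G[\nu_3]\ge\frac12c_2\omega_0$ on $[-L,L]$. It also satisfies (A.1), now with $A_0>0$.

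**Step 5: damping the tails.** Let $\mu_h=e^{-h|\gamma|}\nu_3$, which has moments of all orders. We show that for small $h>0$,
$$G[\mu_h]\ge\tfrac14c_2\,\omega_0\quad\text{on }[-L,L].\tag{A.5}$$
We choose a large $B$, then a small $y_1>0$, and finally a small $h$.

*The range $-L\le y\le-Bh$.* By (A.2), the removed measure $\nu_3-\mu_h$ has mass at least $ch^q$. Its density with respect to $\nu_3$ is at most $h|\gamma|$. Using $\big|\int_y^0e^{(b+i\gamma)t}dt\big|\le\min(|y|,2/|\gamma|)$, we get
$$G[\mu_h](y)-G[\nu_3](y)\ge ch^q|y|-Ch\int\min(|\gamma y|,1)\,d\nu_3\ge ch^q|y|-Ch|y|^q .$$
This is nonnegative when $B$ is large.

*The range $-Bh\le y\le y_1$.* Put $d_h(t)=|\mu_h|-\varphi_{\mu_h}(t)$. Then $d_h(0)=0$ and $G[\mu_h]'(t)=e^{bt}d_h(t)+O(|t|)$, uniformly in $h$. With $A_1=A_0\Gamma(1-q)$, formulas (A.2) and (A.4) give
$$d_h(t)=A_1\big(\operatorname{Re}[M(h-it)^q]-h^q\big)+o\big((h+|t|)^q\big)\qquad(h,t\to0),$$
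$$d_h'(t)=A_1q\operatorname{Re}\big[-iM(h-it)^{q-1}\big]+o(h^{q-1})\qquad(h\to0,\ |t|\le Bh).$$
Since $\operatorname{Re}[M(-i)^q]>0$, the first formula gives $d_h(t)\ge ct^q$ on $[Bh,y_1]$, for $B$ large and $y_1$ small.

In the second formula, the bracket has argument $-q\pi/2+(1-q)\arctan(t/h)$. For $|t|\le Bh$, this stays in a compact subset of $(-\pi/2,\pi/2)$, so $d_h'(t)\ge c_Bh^{q-1}$ there.

Therefore $d_h(t)/t\ge\min(c\,y_1^{q-1},\ c_Bh^{q-1})$ for all nonzero $t\in[-Bh,y_1]$. This lower bound is as large as we wish when $y_1$ and $h$ are small. Hence $G[\mu_h](y)\ge c_2y^2$ on this range.

*The range $y_1\le y\le L$.* Here $G[\mu_h]\to G[\nu_3]$ uniformly as $h\to0$, and $\omega_0$ is bounded away from zero.

This proves (A.5). By (T), the normalized measure $\mu_h^L/|\mu_h|$ has all the required properties. ∎
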